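\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{How Much Superposition Can One Hidden Layer Undo?}
\author{Claude}
\date{Autonomous unpublished manuscript}

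\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ bounded features, at most $k$ of them active, are stored linearly in $d$ dimensions. Up to logarithmic factors, reading them back to constant accuracy takes $d=k$ with an unrestricted decoder and $d=k^2$ with a linear one. We ask what it takes with one hidden layer of polynomial size. For Gaussian dictionaries we show that the answer is $d=k^{3/2}$. Polynomially below this threshold, a depth 2 network with any activation predicts a feature essentially no better than a constant does, unless its width or the range of its neurons is exponential in a power of $k$. This separates depth 2 from depth 3 at constant accuracy on the standard compressed sensing problem. We also show that random dictionaries, which are nearly optimal for linear decoders, are far from optimal here. With a designed dictionary, one hidden layer of polynomial size decodes nonnegative features from $k^{1+c}\log n$ dimensions for every fixed $c>0$, and signed features from $k^{4/3}\log n$ dimensions. The lower bound comes from two distributions over sparse vectors that disagree on one feature, yet look almost identical in every one-dimensional projection of the measurements.
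\end{abstract}

\section{Introduction}

Neural networks appear to represent many more features than they have neurons. The usual model of this phenomenon, called \emph{superposition} \cite{elhage,shi}, assigns a direction $\ba_j\in\R^d$ to each of $n\gg d$ features. A feature vector $\bx$ with at most $k$ nonzero entries is then stored as
\[
\by=A\bx=\sum_{j=1}^n x_j\ba_j .
\]
Compressed sensing recovers $\bx$ from $\by$ once $d$ is of order $k\log n$ \cite{fr}, but it does so with iterative algorithms. Probes, the encoders of sparse autoencoders and the feed-forward blocks of transformers are all very shallow. How many features they can read is a question about the expressive power of shallow networks.

Garg, Kleinberg and Peng \cite{gkp} recently answered this question for linear decoders. Constant accuracy on all bounded $k$-sparse vectors requires about $k^2$ dimensions, a random dictionary attains this bound, and adding a bias and an activation to the output does not help much. Their results leave open the next case, a decoder with a hidden layer. This case is of a different nature. One hidden layer is a universal approximator, so the only possible obstacle is size, and the rank argument used for linear decoders does not apply. To our knowledge, no earlier result excluded $d=O(k\log n)$ for a Gaussian dictionary and one hidden layer of polynomial size.

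We determine the exponent of $k$ for Gaussian dictionaries, where it is $3/2$. We also determine it for the best dictionary when features are nonnegative, where it is arbitrarily close to $1$. For the best dictionary and signed features we obtain only an upper bound of $4/3$. Table~\ref{tbl} lists the results.

\begin{table}[t]
\centering
\caption{The dimension $d$ needed to decode every feature to constant accuracy with polynomial width and weights, ignoring logarithmic factors. The integer $r\ge1$ is any constant. The lower bounds of $k$ are trivial and hold for every decoder.}
\label{tbl}
\small
\begin{tabular}{lll|ll}
\toprule
Decoder & Dictionary & Features & Lower bound & Upper bound\\
\midrule
linear & best & either & $k^2$ \cite{gkp} & $k^2$ \cite{gkp}\\
depth 2 & Gaussian & either & $k^{3/2}$ (Thm.~\ref{thm:lower}) & $k^{3/2}$ (Prop.~\ref{prop:ista})\\
depth 3 & Gaussian & either & $k$ & $k^{4/3}$ (Prop.~\ref{prop:ista})\\
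depth 2 & best & nonnegative & $k$ & $k^{1+1/r}$ (Thm.~\ref{thm:nonneg})\\
depth 2 & best & signed & $k$ & $k^{4/3}$ (Thm.~\ref{thm:signed})\\
\bottomrule
\end{tabular}
\end{table}

Our approach starts from the work of Safran, Reichman and Valiant \cite{srv} on approximating the maximum. They give random values to most of the coordinates, so that the first hidden layer becomes linear on a small cube in the remaining ones, and then show that the target is still hard on this cube. Their cube has to avoid the kink of every neuron. It therefore shrinks as the width grows, and the error they obtain is inverse polynomial. We also linearize the hidden layer with a random background, but we require this only \emph{on average} over the background. We verify it one neuron at a time in Fourier space, as in their depth 2 bound. The scale on which the layer is then linear hardly depends on the width, which is what allows constant error against exponentially many neurons.

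Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:upper} presents the decoders, Section~\ref{sec:lower} presents the lower bound, and Section~\ref{sec:summary} lists the questions that remain. All proofs are in the appendices.

\subsection*{Our contributions}

\begin{itemize}
\item We prove that for a Gaussian dictionary with $d\le k^{3/2-c}$, depth 2 networks need width or weights $\exp(k^{\Omega(1)})$ to predict even one feature (Thm.~\ref{thm:lower}). The exponent $3/2$ is tight (Corollary~\ref{cor:threshold}).
\item We deduce a separation between depths 2 and 3 for Gaussian compressed sensing at constant accuracy. Depth 3 needs polynomial width and bounded weights, while depth 2 needs width or weights $\exp(\tilde\Omega(d^{1/4}))$ (Corollary~\ref{cor:sep}).
\item We construct dictionaries with $O(k^{1+1/r}\log n)$ rows from which a depth 2 network of width $n^{O(r)}$ decodes nonnegative features (Thm.~\ref{thm:nonneg}). One hidden layer thus closes almost all of the gap between linear and unrestricted decoding.
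\item For signed features we construct dictionaries with $O(k^{4/3}\log n)$ rows (Thm.~\ref{thm:signed}). Gaussian dictionaries are therefore polynomially suboptimal for both kinds of features.
\end{itemize}

\subsection*{Related work}

\paragraph{Decoding features in superposition}
The closest work is \cite{gkp}. For constant accuracy and $n$ at least a large multiple of $k^3$, it shows that linear decoders need $d=\Omega(k^2\log(n/k)/\log k)$ and that $d=O(k^2\log n)$ suffices. We use the same notion of accuracy. It matters that one decoder must work for all sparse vectors, since for a single fixed vector a linear probe succeeds with $d=O(k\log n)$; see \cite{vompa} for high-probability guarantees. Experiments in \cite{barin} find that probes and sparse autoencoders fail on instances that iterative sparse coding solves.

\paragraph{Sparse recovery with neural networks}
Unrolled thresholding algorithms give networks whose error decays geometrically with depth \cite{gregor,chen}. Our Proposition~\ref{prop:ista} is a routine result of this kind. Bamberger, Heckel and Krahmer \cite{bhk} prove that one hidden ReLU layer cannot recover even $1$-sparse vectors with small \emph{relative} error. As they stress, this relies on the signals being unbounded. Their theorem does not restrict the size of a decoder for bounded signals, which is our subject.

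\paragraph{Separations between depth 2 and 3}
The observation that a neuron sees a single line of frequencies underlies the separation of Eldan and Shamir \cite{es}, from which the depth 2 bound of \cite{srv} descends. Like \cite{daniely,srv}, and unlike \cite{es}, we need a mild bound on the weights. Safran \cite{safran1} iterates the layer collapse of \cite{srv} for exact computation of the maximum, and in \cite{safran2} proves exponential separations between adjacent depths. None of these results concerns sparse recovery.

\paragraph{Techniques that we borrow}
Bounding a sum of gates by exhibiting two distributions that fool each gate is the discriminator method \cite{hajnal}; see \cite{domingo} for a use with depth 2 networks. Priors with matching moments, obtained by duality from polynomial inequalities, are standard in functional estimation \cite{lns,wuyang}. Hiding one coefficient behind many small ones appears in lower bounds for noisy sparse regression \cite{caiguo}. That obstruction is statistical. Our measurements are noiseless, and a decoder with one more layer can overcome our obstruction. Our constructions use Barron's sampling argument \cite{barron}, candidate lists from group testing \cite{inr}, the idea of solving a linear system on such a list \cite{khaj}, and voting among hash buckets \cite{bir}.

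\section{Preliminaries and notation}\label{sec:prelim}

\paragraph{Notation and terminology}
Vectors are bold, $[n]=\{1,\dots,n\}$, $i$ is the imaginary unit, and $\log$ is to base 2. The letter $C$ denotes absolute constants that may change between statements. Throughout, $n\ge4$ and $2\le k\le n$. The sets of signed and of nonnegative feature vectors are
\[
\X_\pm=\{\bx\in[-1,1]^n:\ \bx\text{ has at most $k$ nonzero entries}\},\qquad \X_+=\X_\pm\cap[0,1]^n .
\]

\paragraph{Dictionaries}
A \emph{dictionary} is a matrix $A\in\R^{d\times n}$ with columns $\ba_1,\dots,\ba_n$. It is \emph{Gaussian} if its entries are independent $N(0,1/d)$ variables. It is \emph{$(m,\delta)$-isometric} if $\norm{A_V^\top A_V-I}_{\mathrm{op}}\le\delta$ for every set $V$ of at most $m$ columns. In that case
\begin{equation}\label{eq:rip}
\norm{((I-A^\top A)\bu)_V}_2\le\delta\norm{\bu}_2\qquad\text{whenever }\operatorname{supp}(\bu)\subseteq V,\ |V|\le m .
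\end{equation}
For $\delta\in(0,1)$ and $d\ge C\delta^{-2}m\log n$, a Gaussian dictionary is $(m,\delta)$-isometric with probability at least $1-1/n$ \cite[Theorem~9.2]{fr}.

\paragraph{Neural networks}
Networks are fully connected and feed-forward, with an affine output layer. Depth counts the hidden layers and the output layer, so depth 2 means one hidden layer. Width is the largest number of neurons in a hidden layer. Bounds on weights include the biases. The network may depend arbitrarily on $A$.

\paragraph{Approximation error}
A map $\N:\R^d\to\R^n$ \emph{$\varepsilon$-decodes} $A$ on $\X$ if $\norm{\N(A\bx)-\bx}_\infty\le\varepsilon$ for all $\bx\in\X$. Our upper bounds are of this form. Our lower bound concerns the easier task of predicting one feature in mean square. Note that $\varepsilon<1/2$ always requires $d\ge k$. Otherwise $A$ has a $k$-sparse kernel vector of $\ell_\infty$ norm 1, whose positive and negative parts lie in $\X_+$ and have the same image.

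\section{Shallow ReLU decoders}\label{sec:upper}

We begin with the baseline for Gaussian dictionaries. It combines the usual analysis of iterative thresholding \cite{bd,chen} with a final linear correction, as in the debiased Lasso \cite{zz}.

\begin{proposition}\label{prop:ista}
Let $L\ge1$, $\varepsilon\in(0,1)$ and $d\ge Ck\,(k/\varepsilon^2)^{1/(L+1)}\log n$. With probability at least $1-1/n$, a Gaussian dictionary is $\varepsilon$-decoded on $\X_\pm$ by a ReLU network of depth $L+1$, width $2(n+d)$ and weights bounded by $2$.
\end{proposition}

Each improvement of the exponent here costs a layer. Our first theorem shows that with a different dictionary, width can pay for it instead.

\begin{theorem}\label{thm:nonneg}
For every integer $r\ge1$ and every $\varepsilon\in(0,1)$, there is a dictionary with
\[
d=O\big(k\,(k/\varepsilon^2)^{1/r}\log n\big)
\]
that is $\varepsilon$-decoded on $\X_+$ by a depth 2 ReLU network of width and weights at most $(n/\varepsilon)^{Cr}$. In particular, for constant $\varepsilon$, width $n^{O(\log k)}$ suffices for $d=O(k\log n)$.
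\end{theorem}

The dictionary has a sparse part and a dense part. The sparse part identifies at most $2k$ candidate features, and the dense part solves for their values by $r$ linear iterations. This computation is deep as written. However, its output is a polynomial of degree $O(r\log n)$ in simple functions of single coordinates. Products of Fourier modes are again Fourier modes, so the whole computation fits into one hidden layer.

Signed features can cancel in the sparse part, and then the list of candidates may be incomplete. In this case we have the following.

\begin{theorem}\label{thm:signed}
For every $\varepsilon\in(0,1)$, there is a dictionary with $d=O(\varepsilon^{-2}k^{4/3}\log n)$ that is $\varepsilon$-decoded on $\X_\pm$ by a depth 2 ReLU network of width and weights at most $(n/\varepsilon)^{C}$.
\end{theorem}

Here a vote among about $k^2/\ell$ sparse rows gets all but $\ell$ features right, and a linear step with about $\ell^2$ dense rows repairs the rest. The two costs balance at $\ell=k^{2/3}$. The same balance gives the exponent $4/3$ in the depth 5 network for the maximum in \cite{srv}, and earlier in L.~Valiant's parallel algorithm \cite{valiant}.

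We now specify the constructions, which are analyzed in Appendix~\ref{app:upper}. Fix a smooth function $\beta:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

\begin{definition}[Hashed dictionary]\label{def:dict}
Given maps $\pi_1,\dots,\pi_Q:[n]\to[K]$ and a matrix $G$ with $n$ columns, let $A\bx=(\by',\by'')$, where
\[
y'_{t,b}=\sum_{j:\,\pi_t(j)=b}x_j\quad(t\in[Q],\ b\in[K]),\qquad \by''=G\bx .
\]
We write $y[t,j]=y'_{t,\pi_t(j)}$ for the $t$-th bucket of feature $j$.
\end{definition}

\begin{definition}[Masked decoder]\label{def:mask}
Given $\tau\in(0,1]$, let $\Lambda$ be the diagonal matrix with entries $\lambda_j=\prod_{t=1}^Q\big(1-\beta(y[t,j]/\tau)\big)$. The decoder outputs $\bz^r$, where
\[
\bz^0=\mathbf 0,\qquad \bz^{m+1}=\Lambda\big(\bz^m+G^\top(\by''-G\bz^m)\big).
\]
\end{definition}

\begin{definition}[Voting decoder]\label{def:vote}
Let $q$ be the least odd integer with $q\ge2\log n$. Let $\mathrm{Maj}(b_1,\dots,b_q)$ be the probability that independent coins with biases $b_1,\dots,b_q$ show a majority of heads. For $j\in[n]$ and $\bt\in[Q]^q$, put $p_{-n-1}=0$ and
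\[
p_l=\mathrm{Maj}\big(\beta(n\,y[t_1,j]-l),\dots,\beta(n\,y[t_q,j]-l)\big),\qquad -n\le l\le n .
\]
Let $z_j$ be the average over $\bt\in[Q]^q$ of $z_{j,\bt}=\sum_{l=-n}^n\frac ln\,p_l(1-p_{l-1})$. The decoder outputs $\bz+G^\top(\by''-G\bz)$.
\end{definition}

\section{Decoding lower bounds}\label{sec:lower}

\subsection{Depth 2 requires $k^{3/2}$ Gaussian measurements}

Hashed dictionaries have measurements that ignore almost every feature. The lower bound applies to dictionaries that have no such direction.

\begin{assumption}[$\gamma$-spread dictionary]\label{asm}
All columns satisfy $\norm{\ba_j}_2\le2$. For some $\gamma\in(0,1]$ and every unit vector $\bv\in\R^d$, at least $n/2$ columns satisfy $|\ip{\bv,\ba_j}|\ge\gamma/\sqrt d$.
\end{assumption}

A Gaussian dictionary with $C\log n\le d\le n/C$ is $\frac14$-spread with high probability (Appendix~\ref{app:spread}).

We allow each neuron its own activation. Thus a depth 2 network with one output is a function $\N(\by)=b+\sum_{l=1}^w\sigma_l(\ip{\bv_l,\by})$, with unit vectors $\bv_l$ and Borel functions $\sigma_l$. Its \emph{magnitude} on $\X$ is
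\[
M(\N)=\sum_{l=1}^w\ \sup_{\bx\in\X}|\sigma_l(\ip{\bv_l,A\bx})| .
\]
Under Assumption~\ref{asm}, a ReLU network of width $w$ with weights bounded by $W\ge1$ has magnitude at most $3k\sqrt d\,wW^2$. For a bounded activation, only the width and the output weights matter.

\begin{theorem}\label{thm:lower}
Let $A$ be $\gamma$-spread and let $c_0=2^{-39}$. Consider either of the following cases:
\begin{align*}
\X&=\X_+, & T&=\min\Big\{\big(\gamma^4k^3/d^2\big)^{1/3},\ \big(\gamma k/\sqrt d\big)^{1/2}\Big\};\\
\X&=\X_\pm\ \text{ and }\ n\ge k^2, & T&=\min\Big\{\gamma^4k^3/d^2,\ \gamma k/\sqrt d\Big\}.
\end{align*}
There is a distribution $\mathcal D$ on $\X$, under which $x_1$ is uniform on $\{0,1\}$, such that every depth 2 network satisfies
\[
\E_{\bx\sim\mathcal D}\big[(\N(A\bx)-x_1)^2\big]\ \ge\ \frac14-14k^2e^{-c_0T}M(\N).
\]
\end{theorem}

The constant predictor $1/2$ has error exactly $1/4$. The choice of feature 1 is arbitrary, and we have not optimized $c_0$. The theorem follows from a statement that does not mention networks.

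\begin{proposition}\label{prop:pair}
In the setting of Theorem~\ref{thm:lower}, there are distributions $\mu_0,\mu_1$ on $\X$, with $x_1=h$ almost surely under $\mu_h$, such that for every unit vector $\bv$ the two laws of $\ip{\bv,A\bx}$ are within total variation distance $14k^2e^{-c_0T}$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}, and the idea is as follows. We spend part of the sparsity on random background features. To any single neuron they look like noise of size $\sqrt{k/d}$. Averaged over this noise, the neuron responds almost linearly to a feature of smaller amplitude. We spend the rest of the sparsity on such faint features. Every direction has correlation about $1/\sqrt d$ with many columns, so $k$ faint features can move the mean of $\by$ by about
\[
k\cdot\sqrt{k/d}\cdot 1/\sqrt d=k^{3/2}/d
\]
in any direction we choose. When this is much larger than 1, they can imitate $\ba_1$. Matching the means alone would leave a polynomially small discrepancy, which a wide layer could amplify. We therefore match about $T$ moments in each coordinate. Along the line of frequencies seen by a neuron, the moments handle the low frequencies and the background handles the high ones.

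\begin{corollary}\label{cor:threshold}
Fix $a\ge1$, let $\log^5n\le k\le\sqrt n$, and let $A$ be Gaussian. There is $c_a>0$ such that each of the following holds with probability $1-o(1)$ as $n\to\infty$.
\begin{enumerate}
\item If $d\ge Ck^{3/2}\log n$, a depth 2 ReLU network of width $2(n+d)$ and weights bounded by $2$ $\frac13$-decodes $A$ on $\X_\pm$.
\item If $d\le c_a(k/\log n)^{3/2}$, no depth 2 ReLU network of width and weights at most $n^a$ $\frac13$-decodes $A$, even on $\X_+$.
\end{enumerate}
\end{corollary}

\subsection{A second hidden layer helps exponentially}

The background is noise only to a network that cannot subtract it before applying a nonlinearity. A second hidden layer can do so, and this gives a depth separation.

\begin{corollary}\label{cor:sep}
Let $n=k^2$, let $d=\lceil Ck^{4/3}\log n\rceil$, and let $A$ be Gaussian. With probability $1-o(1)$, a depth 3 ReLU network of width $O(k^2)$ and weights bounded by $2$ $0.1$-decodes $A$ on $\X_\pm$. At the same time, there is a distribution on $\X_\pm$ under which every depth 2 network predicting $x_1$ with mean squared error at most $0.24$ has magnitude $\exp(\Omega(k^{1/3}/\log^2k))$.
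\end{corollary}

\section{Summary}\label{sec:summary}

For a Gaussian dictionary, one hidden layer of polynomial size lowers the dimension needed for decoding from $k^2$ to $k^{3/2}$ and no further, up to logarithmic factors. For a designed dictionary and nonnegative features, it comes arbitrarily close to the exponent of compressed sensing. Unlike a linear probe, a hidden layer can therefore gain a polynomial factor from structure in the dictionary.

Three questions remain. First, for signed features and the best dictionary, the exponent lies between $1$ and $4/3$, and we do not know its value. Second, Proposition~\ref{prop:ista} gives the exponent $1+1/(L+1)$ with $L$ hidden layers. This formula is now known to be tight for Gaussian dictionaries when $L=0$ and $L=1$, but our method does not reach $L=2$. Third, it would be interesting to replace the magnitude in Theorem~\ref{thm:lower} by the width alone.

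\begin{thebibliography}{99}\small
\bibitem{bhk} S.~Bamberger, R.~Heckel and F.~Krahmer. Approximating positive homogeneous functions with scale invariant neural networks. arXiv:2308.02836, 2023.
\bibitem{barin} V.~Barin-Pacela, S.~Joshi, I.~Camacho, S.~Lacoste-Julien and D.~Klindt. Stop probing, start coding: Why linear probes and sparse autoencoders fail at compositional generalisation. arXiv:2603.28744, 2026.
\bibitem{barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inf. Theory}, 1993.
\bibitem{bir} R.~Berinde, P.~Indyk and M.~Ru\v{z}i\'c. Practical near-optimal sparse recovery in the $L_1$ norm. \emph{Allerton}, 2008.
\bibitem{bd} T.~Blumensath and M.~E. Davies. Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 2009.
\bibitem{be} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
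\bibitem{caiguo} T.~T. Cai and Z.~Guo. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. \emph{Ann. Statist.}, 2017.
\bibitem{chen} X.~Chen, J.~Liu, Z.~Wang and W.~Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. \emph{NeurIPS}, 2018.
\bibitem{daniely} A.~Daniely. Depth separation for neural networks. \emph{COLT}, 2017.
\bibitem{domingo} C.~Domingo-Enrich. Depth and feature learning are provably beneficial for neural network discriminators. \emph{COLT}, 2022.
\bibitem{es} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
\bibitem{elhage} N.~Elhage et al. Toy models of superposition. \emph{Transformer Circuits Thread}, 2022.
\bibitem{fr} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{gkp} N.~Garg, J.~Kleinberg and K.~Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.
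\bibitem{gregor} K.~Gregor and Y.~LeCun. Learning fast approximations of sparse coding. \emph{ICML}, 2010.
\bibitem{hajnal} A.~Hajnal, W.~Maass, P.~Pudl\'ak, M.~Szegedy and G.~Tur\'an. Threshold circuits of bounded depth. \emph{J. Comput. Syst. Sci.}, 1993.
\bibitem{inr} P.~Indyk, H.~Q. Ngo and A.~Rudra. Efficiently decodable non-adaptive group testing. \emph{SODA}, 2010.
\bibitem{khaj} M.~A. Khajehnejad, A.~G. Dimakis, W.~Xu and B.~Hassibi. Sparse recovery of nonnegative signals with minimal expansion. \emph{IEEE Trans. Signal Process.}, 2011.
\bibitem{lns} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Relat. Fields}, 1999.
\bibitem{safran1} I.~Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.
\bibitem{safran2} I.~Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
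\bibitem{srv} I.~Safran, D.~Reichman and P.~Valiant. How many neurons does it take to approximate the maximum? \emph{SODA}, 2024.
\bibitem{shi} D.~Shi, X.~Li, A.~Han and J.~M. Hern\'andez-Lobato. Feature superposition in neural networks: From theory to practice. arXiv:2609.06862, 2026.
\bibitem{valiant} L.~G. Valiant. Parallelism in comparison problems. \emph{SIAM J. Comput.}, 1975.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{vompa} E.~Vompa. High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556, 2026.
\bibitem{wuyang} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{zz} C.-H. Zhang and S.~S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B}, 2014.
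\end{thebibliography}

\appendix

\section{Dictionaries that satisfy Assumption~\ref{asm}}\label{app:spread}

\begin{lemma}\label{lem:spread}
If $n\ge Cd$, a Gaussian dictionary is $\frac14$-spread with probability at least $1-ne^{-d/2}-e^{-n/50}$.
\end{lemma}

\begin{proof}
By Gaussian concentration, each column has norm above 2 with probability at most $e^{-d/2}$. For a unit vector $\bv$, a column falls in the slab $\{\ba:|\ip{\bv,\ba}|<1/(4\sqrt d)\}$ with probability at most $1/(2\sqrt{2\pi})<0.2$. Slabs are intersections of two half-spaces, so they have VC dimension $O(d)$. The largest difference between the empirical and true measure of a slab therefore has expectation $O(\sqrt{d/n})$ \cite[Theorem~8.3.23]{vershynin}, which is at most $0.2$ for large $C$. By McDiarmid's inequality it exceeds $0.3$ with probability at most $e^{-n/50}$. Outside this event, each slab contains at most half of the columns.
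\end{proof}

\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:ista}}

Let $\delta=\frac12(\varepsilon/\sqrt k)^{1/(L+1)}$. With the stated probability, $A$ is $(3k,\delta)$-isometric. Put $e_m=(2\delta)^m\sqrt k$ and $\theta_m=\delta e_m/\sqrt k$. Starting from $\bz^0=\mathbf 0$, define
\[
\bu^m=\bz^m+A^\top(\by-A\bz^m),\qquad z^{m+1}_j=[u^m_j-\theta_m]_+-[-u^m_j-\theta_m]_+ ,
\]
where $[t]_+=\max\{t,0\}$. The network outputs $\bu^L$. Each hidden layer uses $2n$ neurons for the thresholds and $2d$ to carry $\by$. All weights are bounded by 2.

Let $S=\operatorname{supp}(\bx)$. We show by induction that $\bz^m$ has at most $k$ nonzero entries outside $S$ and that $\norm{\bz^m-\bx}_2\le e_m$. This is clear for $m=0$. Assume it for $m$, and let $\bg=\bu^m-\bx=(I-A^\top A)(\bz^m-\bx)$. By \eqref{eq:rip},
\begin{equation}\label{eq:ista}
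\norm{\bg_{S\cup J}}_2\le\delta e_m\qquad\text{for every }J\text{ with }|J|\le k .
\end{equation}
Hence fewer than $k$ indices have $|g_j|>\theta_m$. If $J$ is the set of these indices, then $\bz^{m+1}$ is supported on $S\cup J$. Moreover, $|z^{m+1}_j-x_j|$ is at most $|g_j|+\theta_m$ on $S$ and at most $|g_j|$ off $S$. So $\norm{\bz^{m+1}-\bx}_2\le\delta e_m+\theta_m\sqrt k=e_{m+1}$, completing the induction. Finally, \eqref{eq:ista} with $m=L$ gives $\norm{\bu^L-\bx}_\infty\le\delta e_L\le\varepsilon$. \qed

\subsection{A hashing lemma}

Given maps $\pi_1,\dots,\pi_Q$ and a set $S\subseteq[n]$, call $j\in[n]$ \emph{crowded} if $\pi_t(j)\in\pi_t(S\setminus\{j\})$ for more than $Q/8$ values of $t$. The following is a standard expansion estimate.

\begin{lemma}\label{lem:hash}
Let $\ell\in[k]$, $Q=\lceil 2k\log(n+1)/\ell\rceil$ and $K=2^{33}k$. There are maps $\pi_1,\dots,\pi_Q:[n]\to[K]$ such that every $S$ with $|S|\le k$ has fewer than $\ell$ crowded indices.
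\end{lemma}

\begin{proof}
Choose the maps uniformly at random, and fix $S$ and a set $J$ of size $\ell$. For each $t$, reveal $\pi_t$ on $S\setminus J$ and then on the elements of $J$ one at a time. Call $(t,j)\in[Q]\times J$ a \emph{collision} if $\pi_t(j)$ equals an earlier value of $\pi_t$. Given the past, this has probability at most $2k/K=2^{-32}$.

Suppose that $j\in J$ and $\pi_t(j)\in\pi_t(S\setminus\{j\})$, but $(t,j)$ is not a collision. Then $j$ is the first element of its bucket, and a later element of $J$ causes a collision in that bucket. So the number of pairs in $[Q]\times J$ with $\pi_t(j)\in\pi_t(S\setminus\{j\})$ is at most twice the number of collisions. If all of $J$ is crowded, there are therefore more than $Q\ell/16$ collisions. This has probability at most $2^{Q\ell}(2^{-32})^{Q\ell/16}=2^{-Q\ell}\le(n+1)^{-2k}$. There are fewer than $(n+1)^{2k}$ pairs $(S,J)$, and a union bound finishes the proof.
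\end{proof}

In the next two proofs, $\norm{\cdot}_F$ is the Fourier norm on the set $A\X$, defined in Appendix~\ref{app:tech}. We show that the decoder has error at most $\varepsilon/2$ and that its coordinates have small Fourier norm. Lemma~\ref{lem:barron} then turns each coordinate into a depth 2 network with a further error of $\varepsilon/2$, and we place these $n$ networks side by side. In both proofs, $d$ and the radius of $A\X$ are polynomial in $n/\varepsilon$, and the entries of $G$ and $I-G^\top G$ are bounded by 2.

\subsection{Proof of Theorem~\ref{thm:nonneg}}

Take the maps of Lemma~\ref{lem:hash} with $\ell=k$, so that $Q=O(\log n)$. Let
\[
\delta=\min\Big\{\tfrac12,\ \big(\varepsilon/(4\sqrt k)\big)^{1/r}\Big\},\qquad\tau=\varepsilon/(8\sqrt k),
\]
and let $G$ be $(2k,\delta)$-isometric with $O(\delta^{-2}k\log n)$ rows. The hashed dictionary has the claimed dimension. We use the masked decoder.

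\emph{Accuracy.} Fix $\bx\in\X_+$ with support $S$. Let $V$ consist of $S$ and the crowded indices, so $|V|\le2k$. An index $j\notin V$ has a bucket with $y[t,j]=0$, and hence $\lambda_j=0$. Thus every $\bz^m$ is supported on $V$. If $x_j\ge\tau$, then $y[t,j]\ge\tau$ for all $t$ by nonnegativity, and $\lambda_j=1$. Since all $\lambda_j$ lie in $[0,1]$, we get $\norm{(\Lambda-I)\bx}_2\le\tau\sqrt k$. Now
\[
\bz^{m+1}-\bx=\Lambda(I-G^\top G)(\bz^m-\bx)+(\Lambda-I)\bx ,
\]
so \eqref{eq:rip} gives $\norm{\bz^{m+1}-\bx}_2\le\delta\norm{\bz^m-\bx}_2+\tau\sqrt k$. Therefore $\norm{\bz^r-\bx}_2\le\delta^r\sqrt k+2\tau\sqrt k\le\varepsilon/2$.

\emph{Size.} By Lemma~\ref{lem:norms}, $\norm{\lambda_j}_F\le C^Q/\tau=(n/\varepsilon)^{O(1)}$, and each coordinate of $G^\top\by''$ has norm $(n/\varepsilon)^{O(1)}$. Let $F_m=\max_j\norm{z_j^m}_F$. Submultiplicativity gives $F_{m+1}\le(n/\varepsilon)^{O(1)}(F_m+1)$. Hence $F_r\le(n/\varepsilon)^{O(r)}$. For the last sentence of the theorem, take $r=\lceil\log k\rceil$. \qed

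\subsection{Proof of Theorem~\ref{thm:signed}}

Take the maps of Lemma~\ref{lem:hash} with $\ell=\lceil k^{2/3}\rceil$, so that $KQ=O(k^{4/3}\log n)$. Let $\delta=\varepsilon/(22\ell)$, and let $G$ be $(2,\delta)$-isometric with $O(\varepsilon^{-2}k^{4/3}\log n)$ rows. Every entry of $I-G^\top G$ then has absolute value at most $\delta$. We use the voting decoder.

\emph{Accuracy.} Fix $\bx\in\X_\pm$ with support $S$, an index $j$ and a tuple $\bt$. Markov's inequality gives $\mathrm{Maj}(b_1,\dots,b_q)\le\frac2q\sum_m b_m$. Also $\sum_{l\in\mathbb Z}\beta(u-l)\le2$ for every real $u$. Hence $|z_{j,\bt}|\le\sum_lp_l\le4$, and $|z_{j,\bt}-x_j|\le5$ in all cases.

Call $\bt$ \emph{clean} if $y[t_m,j]=x_j$ for a majority of $m\in[q]$. For a clean tuple, $p_l=0$ unless $|nx_j-l|<1$, which leaves at most two consecutive values of $l$. Moreover, $p_l=1$ for an integer $l$ nearest to $nx_j$. The weights $p_l(1-p_{l-1})$ therefore sum to 1, because $p+p'(1-p)=1$ whenever $p$ or $p'$ equals 1. It follows that $|z_{j,\bt}-x_j|\le1/n$.

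If $j$ is not crowded, then $y[t,j]\ne x_j$ for at most $Q/8$ values of $t$. The fraction of tuples that are not clean is then at most $2^q8^{-q/2}\le1/n$, so $|z_j-x_j|\le6/n$. Summing over all $j$ gives $\norm{\bz-\bx}_1\le6+5\ell\le11\ell$. The output differs from $\bx$ by $(I-G^\top G)(\bz-\bx)$, whose $\ell_\infty$ norm is at most $11\ell\delta=\varepsilon/2$.

\emph{Size.} Each $p_l$ is a sum of at most $2^q$ products of the form in Lemma~\ref{lem:norms}(2), with $\tau=1/n$. So $\norm{p_l}_F\le(2C)^qn=n^{O(1)}$, and $\norm{z_{j,\bt}}_F=n^{O(1)}$ by submultiplicativity. Averaging over $\bt$ does not increase this bound. Each coordinate of the output thus has norm $(n/\varepsilon)^{O(1)}$. \qed

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:pair}}

We treat both cases together. Let $s=2$ if $\X=\X_+$, and $s=1$ if $\X=\X_\pm$. The following lemma says that, as far as low moments can tell, a tiny deterministic shift can be replaced by a rare jump.

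\begin{lemma}\label{lem:moments}
Let $D\ge1$ be an integer, $\alpha>0$ and $p\in(0,1]$. Let $I=[0,\alpha]$ if $s=2$, and $I=[-\alpha,\alpha]$ if $s=1$. Suppose that
\[
|c|\le\frac{\alpha}{2D^2}\qquad\text{and}\qquad|c|\le\frac{p\alpha}{2D^s}.
\]
Then there are $I$-valued random variables $Z^0,Z^1$, each nonzero with probability at most $p$, such that $Z^0$ and $Z^1+c$ have the same first $D$ moments.
\end{lemma}

\begin{proof}
Polynomials of degree at most $D$ are closed under translation, so exchanging $Z^0$ and $Z^1$ replaces $c$ by $-c$. We may thus assume $c\ge0$. Let the law of $Z$ range over $(1-p)\delta_0+p\nu$, where $\nu$ is any probability measure on $I$. The vectors of the first $D$ moments of $Z$ form a compact convex subset of $\R^D$, and so do those of $Z+c$. We must show that the two sets meet.

If they do not, a separating hyperplane gives a nonconstant polynomial $P$ of degree at most $D$ with
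\begin{equation}\label{eq:sep}
(1-p)P(0)+p\max_IP<(1-p)P(c)+p\min_{I+c}P .
\end{equation}
Normalize so that $\max_IP=1$ and $\min_IP=-1$. By Markov's polynomial inequality (Theorem~\ref{thm:markov}), $|P'|\le2D^2/\alpha$ on $I$. Every point of $I$ is within distance $c$ of $I\cap(I+c)$, so $\min_{I+c}P\le-1+2cD^2/\alpha\le0$. Now \eqref{eq:sep} gives $p<|P(c)-P(0)|$.

On the other hand, $|P'|\le2D^s/\alpha$ on $[0,c]$. For $s=2$ this is the bound above. For $s=1$ it follows from Bernstein's inequality, since $c\le\alpha/2$. Hence $|P(c)-P(0)|\le2cD^s/\alpha\le p$, a contradiction.
\end{proof}

We turn to the proposition. Let $D=\lfloor c_0T\rfloor$. If $D=0$, the claimed bound exceeds 1 and there is nothing to prove. Otherwise, the definition of $T$ gives
\begin{equation}\label{eq:D}
1\le D^s\le c_0\,\gamma k/\sqrt d,\qquad D^{2s-1}\le c_0\,\gamma^4k^3/d^2 .
\end{equation}
In particular, $1\le D\le k/512$ and $\sqrt d/\gamma\le k$. Set
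\[
p=\frac{k}{8n},\qquad\eta=\frac{8\sqrt d}{\gamma n},\qquad\alpha=\frac{2\eta D^s}{p}=\frac{128\sqrt d\,D^s}{\gamma k}.
\]
By \eqref{eq:D} we have $\alpha\le\frac12$. Also $\eta\le p\alpha$.

\paragraph{Step 1: writing $\ba_1$ in terms of the other columns.}
For a unit vector $\bv$, let $J(\bv)=\{j\ge2:|\ip{\bv,\ba_j}|\ge\gamma/\sqrt d\}$. By Assumption~\ref{asm}, $|J(\bv)|\ge n/2-1\ge n/4$. The compact convex set $\{\sum_{j\ge2}c_j\ba_j:|c_j|\le\eta\}$ has support function
\[
\eta\sum_{j\ge2}|\ip{\bv,\ba_j}|\ge\eta\cdot\frac n4\cdot\frac{\gamma}{\sqrt d}=2 .
\]
It therefore contains the ball of radius 2, and we can write
\begin{equation}\label{eq:dep}
\ba_1=\sum_{j\ge2}c_j\ba_j,\qquad|c_j|\le\eta .
\end{equation}

\paragraph{Step 2: the two distributions.}
Each $c_j$ satisfies the hypotheses of Lemma~\ref{lem:moments}. The second holds because $\eta=p\alpha/(2D^s)$. It implies the first, since $p\le1$ when $s=2$, and $pD\le k^2/n\le1$ when $s=1$. Let $Z^0_j,Z^1_j$ be the resulting variables, independent across $j\ge2$.

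Independently of these, form a random set $R\subseteq\{2,\dots,n\}$ by including each index independently with probability $p$. Let the background vector $\mathbf B$ have independent entries uniform on $[0,\frac12]$ on $R$, and zeros elsewhere. For $h\in\{0,1\}$, put
\[
\mathbf X^h=\mathbf B+(h,Z^h_2,\dots,Z^h_n).
\]
Its entries lie in $[0,1]$ if $s=2$, and in $[-1,1]$ if $s=1$. The number of nonzero variables among the $B_j$ and $Z_j^h$ is a sum of independent indicators with mean at most $2np=k/4$. By Chernoff's bound it reaches $k/2$ with probability at most $e^{-k/12}$. Thus $\Pr[\mathbf X^h\notin\X]\le e^{-k/12}$. Let $\mu_h$ be the law of $\mathbf X^h$ conditioned on $\mathbf X^h\in\X$.

Now fix a unit vector $\bv$ and write $u_j=\ip{\bv,\ba_j}$, so that $|u_j|\le2$. By \eqref{eq:dep}, $\ip{\bv,A\mathbf X^h}=\ip{\bv,A\mathbf B}+Y^h$, where
\[
Y^0=\sum_{j\ge2}u_jZ^0_j,\qquad Y^1=\sum_{j\ge2}u_j(Z^1_j+c_j).
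\]
Let $\varphi_h(\xi)=\E e^{i\xi Y^h}$. We split the frequencies at
\[
\Xi=\frac{D}{32\alpha}=\frac{\gamma k}{2^{12}\sqrt d\,D^{s-1}} .
\]

\paragraph{Step 3: low frequencies.}
Since $\eta\le p\alpha$,
\[
\E|Z_j^0|^{D+1}+\E|Z_j^1+c_j|^{D+1}\le p\alpha^{D+1}+p(2\alpha)^{D+1}+\eta^{D+1}\le3p(2\alpha)^{D+1}.
\]
Each $\varphi_h$ is a product over $j$ of factors of modulus at most 1, so $|\varphi_0-\varphi_1|$ is at most the sum of the differences between corresponding factors. Expand each factor to order $D$. The Taylor polynomials agree because the moments match, and the remainder of $e^{it}$ is at most $|t|^{D+1}/(D+1)!$. For $|\xi|\le\Xi$ we obtain
\begin{equation}\label{eq:low}
|\varphi_0(\xi)-\varphi_1(\xi)|\le3np\,\frac{(4\alpha|\xi|)^{D+1}}{(D+1)!}\le k\Big(\frac{4e\alpha\Xi}{D+1}\Big)^{D+1}\le k\Big(\frac e8\Big)^{D+1}\le ke^{-D}.
\end{equation}

\paragraph{Step 4: high frequencies.}
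Let $\mathcal G$ be the event that $|R\cap J(\bv)|\ge k/64$. This count has mean at least $k/32$, so $\Pr[\mathcal G^c]\le e^{-k/256}$ by Chernoff's bound. Let $\psi$ be the characteristic function of $\ip{\bv,A\mathbf B}$ given $\mathcal G$, and put $\theta(\xi)=\gamma^2\xi^2/(48d)$.

By Lemma~\ref{lem:sinc}, a uniform variable $U$ on $[0,\frac12]$ satisfies $|\E e^{itU}|^2\le(1+t^2/48)^{-1}$. Given $R$, each $j\in R\cap J(\bv)$ thus contributes a factor of modulus at most $(1+\theta(\xi))^{-1/2}$. Averaging over $R$ and using $k\ge128$, we get
\begin{equation}\label{eq:psi}
|\psi(\xi)|^2\le(1+\theta(\xi))^{-k/64}\le(1+\theta(\xi))^{-1}(1+\theta(\xi))^{-k/128}.
\end{equation}
For $|\xi|\ge\Xi$, the second inequality in \eqref{eq:D} gives
\[
\theta(\xi)\ge\frac{\gamma^4k^2}{48\cdot2^{24}\,d^2D^{2s-2}}\ge\frac{2^{39}}{48\cdot2^{24}}\cdot\frac Dk\ge\frac{512D}{k}.
\]
As $512D/k\le1$ and $\ln(1+t)\ge t/2$ on $[0,1]$, the last factor in \eqref{eq:psi} is then at most $e^{-2D}$. We use this together with $|\varphi_0-\varphi_1|\le2\le k$ for $|\xi|\ge\Xi$, and \eqref{eq:low} for $|\xi|\le\Xi$. For all real $\xi$,
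\begin{equation}\label{eq:all}
|\psi(\xi)|^2\,|\varphi_0(\xi)-\varphi_1(\xi)|^2\le\frac{k^2e^{-2D}}{1+\theta(\xi)} .
\end{equation}

\paragraph{Step 5: total variation.}
The event $\mathcal G$ depends only on the background. Given $\mathcal G$, the variable $\ip{\bv,A\mathbf X^h}$ therefore has characteristic function $\psi\varphi_h$. This is square integrable, so the variable has a density $f_h\in L_2(\R)$. By Plancherel's theorem and \eqref{eq:all},
\[
\norm{f_0-f_1}_{L_2}^2\le\frac{k^2e^{-2D}}{2\pi}\cdot\frac{\pi\sqrt{48d}}{\gamma}\le4k^3e^{-2D}.
\]
Every $\bx\in\X$ has $|\ip{\bv,A\bx}|\le2k$, so it suffices to consider Borel sets $E\subseteq[-2k,2k]$. For these, Cauchy--Schwarz gives $|\int_E(f_0-f_1)|\le4k^2e^{-D}$.

Conditioning on an event changes any probability by at most the probability of the complement of that event. So $\int_Ef_h$ differs from $\Pr_{\bx\sim\mu_h}[\ip{\bv,A\bx}\in E]$ by at most $e^{-k/256}+e^{-k/12}\le2e^{-D}$. The total variation distance is therefore at most
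\[
(4k^2+4)e^{-D}\le5k^2e^{1-c_0T}\le14k^2e^{-c_0T}.
\]
The distributions $\mu_0,\mu_1$ do not depend on $\bv$, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\mathcal D=\frac12(\mu_0+\mu_1)$ and $m_h=\E_{\bx\sim\mu_h}\N(A\bx)$. Applying Proposition~\ref{prop:pair} to each neuron gives $|m_1-m_0|\le28k^2e^{-c_0T}M(\N)$. By Jensen's inequality, the mean squared error is at least
\[
\tfrac12m_0^2+\tfrac12(1-m_1)^2\ \ge\ \tfrac14\big(1-(m_1-m_0)\big)^2\ \ge\ \tfrac14-\tfrac12|m_1-m_0| ,
\]
and the theorem follows. \qed

\subsection{Proofs of Corollaries~\ref{cor:threshold} and~\ref{cor:sep}}

The positive statements are Proposition~\ref{prop:ista} with $L=1$ and $L=2$.

For the negative part of Corollary~\ref{cor:threshold}, we may assume $d\ge k$, since otherwise no decoder exists. Then $\log^5n\le d\le n^{3/4}$, and by Lemma~\ref{lem:spread} the dictionary is $\frac14$-spread with probability $1-o(1)$. The assumptions on $d$ and $k$ give
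\[
(k^3/d^2)^{1/3}\ge c_a^{-2/3}\log n,\qquad(k/\sqrt d)^{1/2}\ge c_a^{-1/4}\log n .
\]
The first output of a network with width and weights at most $n^a$ has magnitude $n^{O(a)}$. For small enough $c_a$, Theorem~\ref{thm:lower} with $\X=\X_+$ shows that its mean squared error is at least $\frac14-o(1)$. This exceeds $\frac19$, so the network does not $\frac13$-decode $A$.

In Corollary~\ref{cor:sep}, the dictionary is again $\frac14$-spread with probability $1-o(1)$. Theorem~\ref{thm:lower} with $\X=\X_\pm$ applies with $T=\Omega(k^{1/3}/\log^2k)$. Error at most $0.24$ forces $M(\N)\ge e^{c_0T}/(1400k^2)$. \qed

\section{Technical lemmas}\label{app:tech}

Let $\mathcal K\subseteq\R^d$ lie in the ball of radius $\rho\ge1$ about the origin. For $f:\mathcal K\to\R$, define
\[
\norm f_F=\inf\Big\{\int(1+\norm\bw_2)\,d|\nu|(\bw)\ :\ f(\by)=\int e^{i\ip{\bw,\by}}d\nu(\bw)\text{ for all }\by\in\mathcal K\Big\},
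\]
where $\nu$ ranges over complex measures. This satisfies the triangle inequality. It is also submultiplicative, since products correspond to convolutions and $1+\norm{\bw+\bw'}_2\le(1+\norm\bw_2)(1+\norm{\bw'}_2)$.

\begin{lemma}\label{lem:norms}
\begin{enumerate}
\item Each coordinate function satisfies $\norm{y_l}_F\le C\rho$.
\item Let $\tau\in(0,1]$. Let $f$ be a product of $q\ge1$ factors of the form $\beta((y_l-b)/\tau)$ or $1-\beta((y_l-b)/\tau)$, where $l$ and $b$ may vary between factors. Then $\norm f_F\le C^q/\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix a smooth compactly supported $\chi$ with $\chi(t)=t$ on $[-1,1]$, and apply Fourier inversion to $y_l=\rho\chi(y_l/\rho)$.

(2) By Fourier inversion, each factor is represented by a measure of total variation at most $C_1$ and first absolute moment at most $C_1/\tau$, where $C_1$ depends only on $\beta$. The convolution of these measures has total variation at most $C_1^q$ and first absolute moment at most $qC_1^q/\tau$.
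\end{proof}

The next lemma is a uniform version of Barron's theorem \cite{barron}, with crude bounds.

\begin{lemma}\label{lem:barron}
Let $F\ge1$, $\varepsilon\in(0,1)$ and $\norm f_F<F$. There is a depth 2 ReLU network within $\varepsilon$ of $f$ on $\mathcal K$ whose width and weights are polynomial in $F$, $\rho$, $d$ and $1/\varepsilon$.
\end{lemma}

\begin{proof}
Let $\Omega=4F/\varepsilon$. Discarding the frequencies with $\norm\bw_2>\Omega$ changes $f$ by at most $\varepsilon/4$. The real part of what remains is $f_1(\by)=F'\,\E\cos(\ip{\bw,\by}+\vartheta)$, for some $F'\le F$ and a random pair $(\bw,\vartheta)$ with $\norm\bw_2\le\Omega$.

Let $f_2$ be the corresponding average over $N$ independent samples. Both functions are $F\Omega$-Lipschitz. The ball of radius $\rho$ has an $\varepsilon/(8F\Omega)$-net of size at most $(24\rho F\Omega/\varepsilon)^d$. By Hoeffding's inequality, some sample of size $N=O(F^2\varepsilon^{-2}d\log(\rho F\Omega/\varepsilon))$ has $|f_1-f_2|\le\varepsilon/4$ on the net, and hence $|f_1-f_2|\le\varepsilon/2$ on the ball.

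Finally, replace each function $t\mapsto\cos(t+\vartheta)$ on $[-\Omega\rho,\Omega\rho]$ by its piecewise linear interpolant with mesh at most $\varepsilon/(4F)$. This adds an error of at most $\varepsilon/4$. It takes $O(F\Omega\rho/\varepsilon)$ neurons per sample, with weights $O(\Omega\rho)$.
\end{proof}

\begin{theorem}[Markov and Bernstein inequalities; see {\cite[Section~5.1]{be}}]\label{thm:markov}
Let $P$ be a real polynomial of degree at most $D$ with $|P|\le1$ on $[a,b]$. Then $|P'(t)|\le2D^2/(b-a)$ on $[a,b]$, and $|P'(t)|\le D/\sqrt{(t-a)(b-t)}$ on $(a,b)$.
\end{theorem}

\begin{lemma}\label{lem:sinc}
For every real $t\ne0$, we have $(\sin t/t)^2\le(1+t^2/3)^{-1}$.
\end{lemma}

\begin{proof}
The claim is equivalent to $(t^{-2}+\frac13)\sin^2t\le1$, which is clear if $t^2\ge3/2$. For $0<|t|<\pi$ it follows from the expansion $1/\sin^2t=t^{-2}+\frac13+\frac{t^2}{15}+\cdots$, whose coefficients are all positive.
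\end{proof}

\end{document}
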